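# Coreset Markov chain Monte Carlo without mixing or exact coresets in analytic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset MCMC learns weights for a subsample of $M$ out of $N$ observations from Markov chains that target the current coreset posterior. Its published convergence guarantees assume an exact coreset and a mixing condition. In this work, we remove both assumptions for bounded analytic log-likelihoods on a compact convex parameter space with a log-Lipschitz prior. The chains need only move locally, and may stay in one mode forever. Suppose the dimension and the inverse movement parameters are polynomial in $N$, and some weights have uniform log-density error at most $N^{-C\log N}$. Then every stationary point of the objective is accurate, and after $N^{O(\log N)}$ iterations the averaged weights of the unmodified algorithm approximate the posterior uniformly. For i.i.d. data on a $p$-dimensional torus, with density bounded above and below and a likelihood that is also analytic in the data, a uniform subsample of size of order $(\log N)^{2p}\log\log N$ suffices. In the worst case over this class, both this size and the logarithm of the iteration count are optimal up to constants, although accurate coresets already exist at size $(\log N)^{p}\log\log N$.

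## 1 INTRODUCTION

Each transition of standard Markov chain Monte Carlo (MCMC) reads all $N$ observations. A *Bayesian coreset* (Huggins et al., 2016) lowers this cost by substituting a weighted sum of $M\ll N$ log-likelihood terms for the full sum. Much of its appeal lies in posteriors that are multimodal or unidentifiable, where Gaussian approximations and Taylor control variates break down. *Coreset MCMC* (Chen and Campbell, 2024) selects the $M$ points uniformly and trains their weights by stochastic gradient descent on a Kullback–Leibler (KL) divergence. It estimates the gradients from Markov chains that run alongside the optimization.

Good weights are known to exist in many models (Chen et al., 2022; Naik et al., 2022; Campbell, 2024). Less is known about finding them, because the objective is nonconvex. The quasi-Newton guarantee of Naik et al. (2022) needs exact expectations under the coreset posterior. The analyses of Chen and Campbell (2024) and Chen et al. (2024) impose a mixing condition on the gradient estimates. They also assume that some weights reproduce the posterior exactly, which is generally available only in exponential families.

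Without these assumptions, it is unclear why the method should work. A chain may spend the whole run within distance about $N^{-1/2}$ of one mode. Meanwhile the error of the coreset log-likelihood, initially of order $N/\sqrt M$, must become small at every other mode as well.

This work shows that analytic continuation closes this gap, and determines what it costs. We consider bounded analytic log-likelihoods on a compact convex set. In the summary below, the dimension and the inverse movement parameters of the chains are at most polynomial in $N$.

* **Convergence.** If some weights have uniform log-density error at most $N^{-C\log N}$, then every stationary point is uniformly accurate (Theorem 3.5). The averaged weights of Coreset MCMC become uniformly accurate in $N^{O(\log N)}$ iterations, provided the chains can move locally (Theorem 3.6).
* **Coreset size.** For i.i.d. data on a $p$-dimensional torus that satisfy Assumption 3.8, a size of order $(\log N)^{2p}\log\log N$ suffices (Corollary 3.10). At a constant factor below this size, there are models in which accurate weights exist, yet the objective has a spurious local minimum. In these models unmixed chains drive the algorithm to a wrong answer even from the optimal weights (Theorem 4.1).
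* **Running time.** With two chains and minibatches of size between $\log N$ and $N/2$, every optimizer that sees only the coreset and the gradient estimates needs $N^{\Omega(\log N)}$ iterations in the worst case (Theorem 4.2). In contrast, when the chains move with constant probability, one pass over the data and a linear program recover a sufficiently accurate coreset from $O(M\log^2N)$ draws (Theorem 3.7).

Several ingredients are classical. Our continuation lemma is a Cartan–Remez inequality; see Brudnyi (1999) and Nazarov et al. (2003) for related multivariate inequalities, and Demanet and Townsend (2019) for analytic extrapolation. Kalavasis et al. (2024) use polynomial anti-concentration to transfer regression error between distributions, and Simchowitz et al. (2018) use small-ball conditions in place of mixing. We also use the regret inequality of Zinkevich (2003), a positive quadrature argument in the style of Mhaskar et al. (2001), and a test polynomial in the style of Yudin (1995).

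## 2 BACKGROUND

Let $\ell_1,\dots,\ell_N$ be log-likelihoods on $\Theta\subset\mathbb R^d$, with $N\ge3$, and let $\pi_0$ be a prior density. The coreset consists of the first $M\ge 2$ observations. The posterior, coreset posterior and feasible set are

$$
\pi\propto\pi_0e^{\sum_{n=1}^N\ell_n},\qquad
\pi_w\propto\pi_0e^{\sum_{m=1}^Mw_m\ell_m},\qquad
\mathcal W=\Big\{w\ge0:\sum_mw_m=N\Big\}.
$$

Write $R_w=\sum_mw_m\ell_m-\sum_n\ell_n$ for the residual. The objective $\mathrm{KL}(\pi_w\|\pi)$ has gradient $\operatorname{Cov}_{\pi_w}(\ell_{1:M},R_w)$ (Campbell and Beronov, 2019). A point $w\in\mathcal W$ is *stationary* if this gradient has nonnegative inner product with $w'-w$ for all $w'\in\mathcal W$.

Coreset MCMC maintains $K\ge2$ states $\theta_{t1},\dots,\theta_{tK}$. Let $\widehat{\operatorname{Cov}}_t$ and $\widehat{\operatorname{Var}}_t$ denote the sample covariance and variance over these states, with denominator $K-1$. Each iteration draws a uniform subset $\mathcal S_t\subset[N]$ of size $S$ and sets

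$$
\begin{aligned}
g_t&=\widehat{\operatorname{Cov}}_t\Big(\ell_{1:M},\ \sum_mw_{tm}\ell_m-\frac NS\sum_{n\in\mathcal S_t}\ell_n\Big),\\
w_{t+1}&=\operatorname{proj}_{\mathcal W}(w_t-\gamma_tg_t),\\
\theta_{(t+1)k}&\sim\kappa_{w_{t+1}}(\cdot\mid\theta_{tk})\quad\text{independently for }k=1,\dots,K.
\end{aligned}\tag{1}
$$

Here $\gamma_t>0$ are deterministic learning rates and $\kappa_w$ is a Markov kernel that leaves $\pi_w$ invariant.

We measure quality by

$$
\operatorname{err}(w)=\max_\Theta R_w-\min_\Theta R_w,\qquad
\delta=\min_{w\in\mathcal W}\operatorname{err}(w).
$$

Since $|\log(\pi_w/\pi)|\le\operatorname{err}(w)$ everywhere, this quantity bounds both KL divergences and controls the relative error of every posterior probability. An exact coreset is the case $\delta=0$.

## 3 CONVERGENCE WITHOUT MIXING

Proofs for this section are in Appendix A.

### 3.1 Setup

**Assumption 3.1 (Analytic model).** The set $\Theta$ is compact and convex, has diameter at most $D$, and contains a ball of radius $1/(Nd)$. The function $\log\pi_0$ is $N$-Lipschitz on $\Theta$. Each $\ell_n$ extends holomorphically to
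$$\Theta_r=\{z\in\mathbb C^d:\operatorname{dist}(z,\Theta)<r\}$$
and satisfies $|\ell_n|\le B$ there, where $B\ge1$.

No concavity or identifiability is required. For example, take Gaussian regression on bounded data with a $\tanh$ network of fixed depth, whose parameters lie in a Euclidean ball of fixed radius. A small complex perturbation of the parameters keeps every preactivation in the strip $|\operatorname{Im}z|<\pi/4$, where $\tanh$ is $2$-Lipschitz. The constants $D,B,r$ are therefore independent of the width.

Throughout, $c$ and $C$ denote positive constants that may change between uses. They depend only on $D,B,r$ and, once it is introduced, the data dimension $p$.

Call a probability measure *$\rho$-spread* if it is a mixture of uniform distributions on convex subsets of $\Theta$, each of which contains a ball of radius $\rho$.

**Assumption 3.2 (Local movement).** There are $\eta,\rho\in(0,1]$ such that, for all $w\in\mathcal W$ and $\theta\in\Theta$, we have $\kappa_w(\cdot\mid\theta)\ge\eta\mu$ for some $\rho$-spread measure $\mu$.

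The measure $\mu$ may depend on both $w$ and $\theta$, so the assumption does not even imply irreducibility. The following examples include the slice sampler recommended by Chen and Campbell (2024).

**Proposition 3.3.** *Suppose Assumption 3.1 holds. Let $L=N(1+B/r)$ and $s=\min\{1/L,\,D/(8\sqrt d)\}$. Then Assumption 3.2 holds for the following kernels.*

1. *An exact draw from $\pi_w$, possibly conditioned on a convex subset that contains a ball of radius $1/(Nd)$. Here $\eta=1/e$ and $\rho=1/(2Nd(LD+d))$.*
2. *When $\Theta$ is a ball of diameter $D$, the Metropolis kernel with proposals uniform on a ball of radius $s$. Here $\eta=1/(4e)$ and $\rho=s/2$.*
3. *When $\Theta$ is a ball of diameter $D$, the hit-and-run slice sampler with doubling and initial width in $[8s,D]$. Here $\eta=s/(64eDd)$ and $\rho=s/2$.*

In particular, when $\Theta$ is a ball, any kernel mixed in equal parts with the second one has constant $\eta$.

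### 3.2 Convergence Analysis

The analysis rests on one fact: a bounded analytic function that is large somewhere cannot be extremely small on most of a small convex set.

**Lemma 3.4 (Continuation).** *There is a constant $C_0\ge1$, depending only on $D/r$, with the following property. Let $A=C_0\log(2dD/\rho)$. If $f$ is holomorphic on $\Theta_r$ with $|f|\le1$, and $\mu$ is $\rho$-spread, then*

$$
\int\log\frac1{|f|}\,d\mu\le A\log\frac1{\max_\Theta|f|}.
$$

The constraint $w\in\mathcal W$ gives $|R_w|\le2BN$ on $\Theta_r$, so the lemma applies to every rescaled residual. Its first consequence concerns the nonconvex objective.

**Theorem 3.5.** *Under Assumption 3.1, every stationary point $w$ of $\mathrm{KL}(\pi_w\|\pi)$ on $\mathcal W$ satisfies*

$$
\operatorname{err}(w)\le8BN\,\delta^{1/(C\log(Nd))}.
$$

We next turn to the algorithm. Given a horizon $T$, let $\tau\in\{1,\dots,T\}$ be an independent index with $\mathbb P(\tau=t)\propto\gamma_t$. Define

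$$
\bar w_T=\frac{\sum_{t=1}^T\gamma_tw_t}{\sum_{t=1}^T\gamma_t},\qquad
\operatorname{reg}_T=\frac{1+M\sum_{t=1}^T\gamma_t^2}{\sum_{t=1}^T\gamma_t}.
$$

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold. For every $K\ge2$, every $1\le S\le N$ and every initialization, the iterates (1) satisfy*

$$
\mathbb E\operatorname{err}(\bar w_T)\le\mathbb E\operatorname{err}(w_\tau)
\le8BN\left(\frac{\delta^2+2B^2\operatorname{reg}_T}{\eta}\right)^{1/(2A)}.
$$

The error on the left is taken over all of $\Theta$, including regions that no chain visits. The dimension enters the exponent only through $\log d$. For the usual schedule, a direct calculation gives

$$
\gamma_t=\frac{\gamma}{\sqrt{t+1}},\quad \frac1N\le\gamma\le N
\qquad\Longrightarrow\qquad
\operatorname{reg}_T\le CN^2T^{-1/3}.\tag{2}
$$

When $d$, $1/\rho$ and $1/\eta$ are polynomial in $N$, the bound is small once $\log(1/\delta)$ and $\log T$ exceed $C\log^2N$. Intuitively, about $\log N$ orders of a Taylor expansion are needed to predict the height of a distant mode. The $j$th order is visible near the current mode only at relative size $N^{-j/2}$.

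### 3.3 A One-Pass Variant

The same draws can be used more efficiently. Run two chains for $T$ steps with the weights fixed at $w_0$. Compute the full log-likelihood at the $2T$ states, which takes one pass over the data. Then solve the linear program

$$
\hat w\in\operatorname*{argmin}_{w\in\mathcal W}\ \max_{1\le t\le T}\big|R_w(\theta_{t1})-R_w(\theta_{t2})\big|.\tag{3}
$$

**Theorem 3.7.** *Suppose Assumptions 3.1 and 3.2 hold. Let $\varepsilon\in(0,1)$ and $\zeta=(\varepsilon/(16BN))^{2A}$. If*

$$
\delta\le\zeta\qquad\text{and}\qquad T\ge\frac2\eta\Big(M\log\frac{5BN}\zeta+\log\frac1\varepsilon\Big),
$$

*then $\operatorname{err}(\hat w)\le\varepsilon$ with probability at least $1-\varepsilon$.*

### 3.4 Uniformly Subsampled Coresets

The results so far hold for any data and any choice of coreset points. We now give a setting in which uniform subsampling makes $\delta$ small enough.

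**Assumption 3.8 (Analytic dependence on the data).** We have $\ell_n=\ell(X_n,\cdot)$. The $X_n$ are i.i.d. on $\mathcal X$, which is either the torus $(\mathbb R/2\pi\mathbb Z)^p$ or the cube $[-1,1]^p$. Their density with respect to the uniform distribution lies in $[1/B,B]$. For each $\theta\in\Theta$, the function $\ell(\cdot,\theta)$ extends holomorphically, with modulus at most $B$, to the complex points within distance $r$ of $\mathcal X$ in each coordinate.

Set $p'=p$ for the torus and $p'=2p$ for the cube.

**Proposition 3.9.** *Under Assumption 3.8, with probability at least $1-1/M$,*

$$
\delta\le CN\exp\big(-c(M/\log M)^{1/p'}\big).
$$

**Corollary 3.10.** *Suppose Assumptions 3.1, 3.2 and 3.8 hold. Let $\varepsilon\in(0,1)$ and $\Lambda=\log(Nd/(\rho\eta\varepsilon))$, and suppose that*

$$
C\Lambda^{2p'}\log(2\Lambda)\le M\le N.
$$

*With probability at least $1-1/M$ over the data, the following hold.*

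1. *Every stationary point $w$ has $\operatorname{err}(w)\le\varepsilon$.*
2. *With the schedule (2), $\mathbb E\operatorname{err}(\bar w_T)\le\mathbb E\operatorname{err}(w_\tau)\le\varepsilon$ for all $T\ge\exp(C\Lambda^2)$.*
3. *If $T\ge CM\Lambda^2/\eta$, the solution of (3) has $\operatorname{err}(\hat w)\le\varepsilon$ with probability at least $1-\varepsilon$.*

Under Assumption 3.8 one could also build weights directly by matching moments of the data, as in DuMouchel et al. (1999). The corollary shows that Coreset MCMC succeeds using likelihood values alone, without knowledge of this structure.

## 4 LOWER BOUNDS

We now show that the coreset size and the iteration count in Corollary 3.10 have the right worst-case order on the torus. Proofs are in Appendix B.

The examples have a flat prior and $(D,B,r)=(4,1000,1)$, and may depend on $N$. Their first parameter coordinate has two wells, $I_0=[-1,1/2]$ and $I_1=(1/2,2]$. The *well kernel* draws exactly from $\pi_w$ conditioned on the well that the chain occupies. It models a sampler that mixes perfectly within a mode but does not cross between modes. It is $\pi_w$-invariant, and by Proposition 3.3 it gives $\Lambda=O(\log N)$ for fixed $\varepsilon$. We start each chain with an independent draw from $\pi_{w_0}$ conditioned on $I_0$.

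### 4.1 Coreset Size

**Theorem 4.1.** *Fix $p\ge1$. For every large $N$ there is a model that satisfies Assumptions 3.1 and 3.8, with uniform data on the torus and $d=O(\log^{2p}N)$, and has the following property. Suppose that*

$$
C(\log N)^p\log\log N\le M\le c(\log N)^{2p}\log\log N.
$$

*Then, with probability tending to one as $N\to\infty$:*

1. *Accurate weights exist: $\delta\le1/N$.*
2. *The objective $\mathrm{KL}(\pi_w\|\pi)$ has a local minimizer on $\mathcal W$ with $\mathrm{TV}(\pi_w,\pi)=1-o(1)$.*
3. *With the well kernel and the schedule (2), $\mathbb E\,\mathrm{TV}(\pi_{w_\tau},\pi)=1-o(1)$, uniformly over $K$, $S$, $w_0$ and $T\ge\exp(\log^2N)$.*

*If analyticity in $\theta$ is weakened to bounds on derivatives of every order that are uniform in $N$, there is a model for which parts 1 and 2 hold with the upper limit on $M$ replaced by $N^c$.*

Thus the best achievable error $\delta$ is not, by itself, the error at which the algorithm settles. Ruling out spurious minima can require roughly the square of the coreset size at which accurate weights exist. The last statement shows that smoothness cannot replace analyticity.

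### 4.2 Number of Iterations

A *gradient-based optimizer* is any rule that chooses each $w_t\in\mathcal W$, and an output $\hat w\in\mathcal W$, from the coreset points, the earlier gradient estimates and independent randomness. This includes stochastic gradient descent, ADAM and AdaGrad, with arbitrary learning rates.

**Theorem 4.2.** *Fix $p\ge1$. Let $K=2$ and $\log N\le S\le N/2$, and let $M\to\infty$ with $M\le N^{1/8}$. For every large $N$ there are a model with $d=2$ and two data distributions on the torus, satisfying Assumptions 3.1 and 3.8, with the following properties.*

1. *Under both distributions, $\delta=0$ with probability tending to one.*
2. *For every gradient-based optimizer that uses the well kernel and at most $\exp(c\log^2N)$ iterations, one of the two distributions gives*
$$
\mathbb P\big(\mathrm{TV}(\pi_{\hat w},\pi)\ge0.4\big)\ge0.4.
$$

The superpolynomial time in Corollary 3.10 is therefore caused by the subsampled gradient estimates themselves. It persists with an exact coreset and under any tuning.

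## 5 CONCLUSION

This paper showed that, in analytic models on compact convex sets, Coreset MCMC learns the entire posterior from chains that only move locally. Exactness of the coreset can be relaxed to an error of $N^{-C\log N}$. For periodic data under Assumption 3.8, we determined the worst-case coreset size and the logarithm of the worst-case iteration count up to constants.

The guarantees concern the learned weights, at a random or averaged iterate. They do not make a trapped sampler mix. They assume exact arithmetic, and their constants can grow exponentially in $D/r$. The lower bounds use constructed, misspecified models. Unbounded parameter spaces and the sharp coreset size for data on the cube are not settled here.

## References

Brudnyi, A. (1999). Local inequalities for plurisubharmonic functions. *Annals of Mathematics*, 149.

Campbell, T. (2024). General bounds on the quality of Bayesian coresets. *Advances in Neural Information Processing Systems*.

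Campbell, T. and Beronov, B. (2019). Sparse variational inference: Bayesian coresets from scratch. *Advances in Neural Information Processing Systems*.

Chen, N. and Campbell, T. (2024). Coreset Markov chain Monte Carlo. *Artificial Intelligence and Statistics*.

Chen, N., Huggins, J. and Campbell, T. (2024). Tuning-free coreset Markov chain Monte Carlo via Hot DoG. arXiv:2410.18973.

Chen, N., Xu, Z. and Campbell, T. (2022). Bayesian inference via sparse Hamiltonian flows. *Advances in Neural Information Processing Systems*.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19.

DuMouchel, W., Volinsky, C., Johnson, T., Cortes, C. and Pregibon, D. (1999). Squashing flat files flatter. *Knowledge Discovery and Data Mining*.

Hille, E., Szegő, G. and Tamarkin, J. (1937). On some generalizations of a theorem of A. Markoff. *Duke Mathematical Journal*, 3.

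Huggins, J., Campbell, T. and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. *Advances in Neural Information Processing Systems*.

Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv preprint.

Mhaskar, H., Narcowich, F. and Ward, J. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 70.

Naik, C., Rousseau, J. and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. *Advances in Neural Information Processing Systems*.

Nazarov, F., Sodin, M. and Volberg, A. (2003). Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel Journal of Mathematics*, 133.

Neal, R. (2003). Slice sampling. *The Annals of Statistics*, 31.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

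Yudin, V. (1995). Covering a sphere and extremal properties of orthogonal polynomials. *Discrete Mathematics and Applications*, 5.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.

## A PROOFS

### Proof of Lemma 3.4

*One variable.* Let $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<r/D\}$. Let $g$ be holomorphic on $\Omega$, with $|g|\le1$ and $g(0)\ne0$. Let $t$ be a random point of $[0,1]$ with density at most $H$. We claim that

$$
\mathbb E\log\frac1{|g(t)|}\le C(1+\log H)\log\frac1{|g(0)|},\tag{4}
$$

where $C$ depends only on $D/r$.

Let $F$ map $\Omega$ conformally onto the unit disc, with $F(0)=0$. On $[0,1]$ we have $|F|\le s_0<1$ and $|F(t)-F(t')|\ge c|t-t'|$. Factoring out the Blaschke product of $g\circ F^{-1}$ gives

$$
-\log|g(F^{-1}(z))|=U_0(z)+\sum_aU_a(z),\qquad U_a(z)=\log\left|\frac{1-\bar az}{z-a}\right|\ge0.
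$$

Here $U_0\ge0$ is harmonic, and $a$ ranges over the zeros with multiplicity. It suffices to bound the expectation of each term by $C(1+\log H)$ times its value at $0$.

Harnack's inequality does this for $U_0$. It also does so for $U_a$ when $|a|\ge(1+s_0)/2$, since $U_a$ is then positive and harmonic on $|z|<(1+s_0)/2$.

For the remaining zeros, $U_a(0)\ge c$. Let $t_a$ minimize $|F(\cdot)-a|$ on $[0,1]$. Then $|F(t)-a|\ge|F(t)-F(t_a)|/2$, so $U_a(F(t))\le\log(C/|t-t_a|)$. Since $\mathbb P(|t-t_a|<x)\le2Hx$, this has expectation at most $C+\log H$. This proves (4).

*Several variables.* We may take $\mu$ uniform on one convex set $Q\subset\Theta$ that contains a ball of radius $\rho$. Let $\theta^*$ maximize $|f|$ on $\Theta$. We may assume $f(\theta^*)\neq0$.

Draw $\theta\sim\mu$ and condition on the ray from $\theta^*$ through $\theta$. Let $\theta'$ be the last point of $\Theta$ on this ray, and write $\theta=\theta^*+t(\theta'-\theta^*)$. The function $g(t)=f(\theta^*+t(\theta'-\theta^*))$ is holomorphic on $\Omega$.

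In polar coordinates, $t$ has conditional density proportional to $t^{d-1}$ on an interval $[t_0,t_1]$. This density is at most

$$
H=\frac d{t_1-t_0}\le\frac{dD}{\operatorname{dist}(\theta,\partial Q)}.
$$

Shrinking $Q$ by the factor $1-x/\rho$ about the centre of its ball leaves only points at distance at least $x$ from $\partial Q$. Hence $\mathbb P(\operatorname{dist}(\theta,\partial Q)<x)\le dx/\rho$, which gives $\mathbb E\log H\le1+\log(d^2D/\rho)$. Averaging (4) over the ray completes the proof. ∎

We use the lemma in the following form. Let $\omega(w)=\operatorname{err}(w)/(8BN)\le1/2$, and let $b$ be real with $|b|\le2BN$. The function $f=(R_w-b)/(4BN)$ has $|f|\le1$ on $\Theta_r$ and $\max_\Theta|f|\ge\omega(w)$. For every $\rho$-spread $\mu$, Jensen's and Markov's inequalities therefore give

$$
\int(R_w-b)^2d\mu\ge(4BN)^2\omega(w)^{2A},\qquad
\mu\big(|R_w-b|\ge4BN\omega(w)^{2A}\big)\ge\tfrac12.\tag{5}
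$$

Note that $A\ge1$, because $\rho\le D/2$.

### Proof of Proposition 3.3

By Cauchy's estimate, $\log\pi_w$ is $L$-Lipschitz on $\Theta$.

*Part 1.* We treat $\Theta$ itself, as the argument for a convex subset is identical. Let $\lambda=1/(2(LD+d))$. Draw $\theta\sim\pi_w$ and an independent uniform point $U\in\Theta$, and set $\theta'=(1-\lambda)\theta+\lambda U$.

Conditioning on $\theta$ shows that the law of $\theta'$ is $\lambda/(Nd)$-spread. Conditioning on $U$, and using $|\theta'-\theta|\le\lambda D$, shows that its density is at most
$$(1-\lambda)^{-d}e^{L\lambda D}\pi_w\le e\,\pi_w.$$

*Part 2.* Centre $\Theta$ at the origin, and let $Q$ be the intersection of $\Theta$ with the ball of radius $s$ about $\theta$. It contains $\theta+(s/D)(\Theta-\theta)$, which is a ball of radius $s/2$.

For $\theta\ne0$, the point $\theta+sv$ lies in $\Theta$ whenever $|v|\le1$ and $v\cdot\theta/|\theta|\le-s/D$. A coordinate of a uniform point in the unit ball has density at most $\sqrt d$. Hence $Q$ holds at least a quarter of the proposal mass, and this is also true for $\theta=0$. Proposals in $Q$ are accepted with probability at least $1/e$.

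*Part 3.* We use the doubling and shrinkage procedures of Neal (2003). With probability $1/e$, the slice level is below $\log\pi_w(\theta)-1$, and the slice then contains $Q$.

Generate the nested doubled intervals in advance, independently of the level and the direction. The current point is uniformly positioned in each of them. The initial interval contains $[-s,s]$ with probability at least $3/4$. The interval with length in $[4D,8D)$ has both endpoints farther than $D$ from $\theta$ with probability at least $1/2$.

With probability at least $1/4$ both events occur, and doubling then stops at length less than $8D$. A first proposal that lies in both the slice and the initial interval is always accepted. The signed step therefore has density at least $1/(32eD)$ on the feasible part of $[-s,s]$.

The radius of a uniform point in a ball of radius $s$ has density at most $d/s$. Together with the volume bound in part 2, this shows that the kernel dominates $s/(64eDd)$ times the uniform distribution on $Q$. ∎

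### Proof of Theorem 3.5

Let $w^\star$ attain $\delta$. Stationarity gives $\operatorname{Cov}_{\pi_w}(R_{w^\star}-R_w,R_w)\ge0$. By the Cauchy–Schwarz inequality,

$$
\operatorname{Var}_{\pi_w}R_w\le\operatorname{Var}_{\pi_w}R_{w^\star}\le\delta^2/4.
$$

Apply part 1 of Proposition 3.3, and then (5) with $b=\int R_w\,d\pi_w$. The left side is at least $e^{-1}(4BN)^2\omega(w)^{2A}$, with $A\le C\log(Nd)$. Hence $\omega(w)^{C\log(Nd)}\le\delta$. ∎

### Proof of Theorem 3.6

The sample covariance of two functions is half the average, over pairs of chains, of the product of their differences. Each coordinate of $g_t$ is therefore at most $\frac12(2B)(4BN)$ in absolute value, and $|g_t|^2\le16B^4N^2M$.

Fix $w'\in\mathcal W$. Averaging over the minibatch gives

$$
2\,\mathbb E[g_t\mid w_t,\theta_t]\cdot(w_t-w')
=2\,\widehat{\operatorname{Cov}}_t(R_{w_t}-R_{w'},R_{w_t})
\ge\widehat{\operatorname{Var}}_tR_{w_t}-\widehat{\operatorname{Var}}_tR_{w'}.
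$$

Since projection onto $\mathcal W$ is nonexpansive,

$$
|w_{t+1}-w'|^2\le|w_t-w'|^2-2\gamma_tg_t\cdot(w_t-w')+\gamma_t^2|g_t|^2.
$$

Take expectations, sum over $1\le t\le T$, and use $|w_1-w'|^2\le2N^2$. This yields

$$
\mathbb E\,\widehat{\operatorname{Var}}_\tau R_{w_\tau}\le\mathbb E\,\widehat{\operatorname{Var}}_\tau R_{w'}+16B^4N^2\operatorname{reg}_T.\tag{6}
$$

For $w'=w^\star$, the first term on the right is at most $\delta^2/2$.

To bound the left side from below, fix $t\ge1$ and two chains $j\ne k$. Condition on the history up to $w_t$, and on $\theta_{tj}$. The state $\theta_{tk}$ still has law $\kappa_{w_t}(\cdot\mid\theta_{(t-1)k})$. Apply Assumption 3.2 and (5) with $b=R_{w_t}(\theta_{tj})$, and average over pairs. We obtain

$$
\mathbb E\,\widehat{\operatorname{Var}}_tR_{w_t}\ge8\eta B^2N^2\,\mathbb E\,\omega(w_t)^{2A}.
$$

Consequently $\mathbb E\,\omega(w_\tau)^{2A}\le(\delta^2+2B^2\operatorname{reg}_T)/\eta$. Jensen's inequality gives the bound for $w_\tau$. Convexity of $\operatorname{err}$ gives the bound for $\bar w_T$. ∎

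### Proof of Theorem 3.7

Write $\Delta_t(w)=R_w(\theta_{t1})-R_w(\theta_{t2})$. Both $\Delta_t$ and $\operatorname{err}$ are $2B$-Lipschitz for the $\ell_1$ norm. Take an $\ell_1$ net of $\mathcal W$ with radius $\zeta/(2B)$ and at most $(5BN/\zeta)^M$ points.

Let $w'$ be a net point with $\operatorname{err}(w')\ge\varepsilon/2$. By (5), at each step $|\Delta_t(w')|\ge4BN\zeta>2\zeta$ with conditional probability at least $\eta/2$. By a union bound, every such net point has $\max_t|\Delta_t(w')|>2\zeta$, except with probability at most
$$(5BN/\zeta)^Me^{-\eta T/2}\le\varepsilon.$$

On the other hand, $\max_t|\Delta_t(\hat w)|\le\delta\le\zeta$. The net point $w'$ nearest to $\hat w$ thus has $\max_t|\Delta_t(w')|\le2\zeta$. Outside the exceptional event, it follows that $\operatorname{err}(w')<\varepsilon/2$, and so $\operatorname{err}(\hat w)\le\varepsilon/2+\zeta\le\varepsilon$. ∎

### Proof of Proposition 3.9

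Let $\mathcal P_q$ be the real polynomials of degree at most $q$ in each variable, trigonometric on the torus and algebraic on the cube. Norms and volumes refer to the uniform probability measure. For $\phi\in\mathcal P_q$,
$$\|\partial_i\phi\|_1\le Cb\|\phi\|_1.$$
Here $b=q$ on the torus, by Bernstein's inequality, and $b=q^2$ on the cube, by the $L^1$ Markov inequality (Hille et al., 1937).

Partition $\mathcal X$ into congruent cubes $Q$ of side $l$. On an interval, a function equals its average plus the integral of its derivative against a kernel bounded by $1$. Applying this in each coordinate gives

$$
\operatorname{osc}_Q\phi\le2\sum_{0\ne\beta\in\{0,1\}^p}l^{|\beta|}\,\frac1{|Q|}\int_Q|\partial^\beta\phi|,
$$

where $\operatorname{osc}_Q$ is the maximum minus the minimum on $Q$. Taking $l$ of order $1/b$, with a small enough constant, we obtain at most $Cq^{p'}$ cells and

$$
\sum_Q|Q|\operatorname{osc}_Q\phi\le c_0\|\phi\|_1,\qquad c_0=\frac1{8B^2}.
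$$

Choose $q=\lfloor c(M/\log M)^{1/p'}\rfloor$. The proposition is trivial if $q=0$. Otherwise, Chernoff's inequality and a union bound show that, with probability at least $1-1/M$, every cell satisfies two conditions: it contains a coreset point, and its share of the full data lies between $|Q|/(2B)$ and $2B|Q|$.

On this event, suppose $\phi\in\mathcal P_q$ is nonpositive at all coreset points. Then $\sup_Q\phi_+\le\operatorname{osc}_Q\phi$ in every cell. Hence $\int\phi_-\ge(1-c_0)\|\phi\|_1$, and so $\sum_Q|Q|\inf_Q\phi_-\ge(1-2c_0)\|\phi\|_1$. It follows that

$$
\frac1N\sum_n\phi(X_n)\le\Big(2Bc_0-\frac{1-2c_0}{2B}\Big)\|\phi\|_1\le0.
$$

Since $\mathcal P_q$ contains the constants, Farkas' lemma provides $w\in\mathcal W$ with
$$\sum_mw_m\phi(X_m)=\sum_n\phi(X_n)\qquad\text{for all }\phi\in\mathcal P_q.$$

For each $\theta$, truncating the Fourier or Chebyshev series approximates $\ell(\cdot,\theta)$ by an element of $\mathcal P_q$, with uniform error at most $Ce^{-cq}$. Thus $|R_w|\le CNe^{-cq}$ on $\Theta$. ∎

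### Proof of Corollary 3.10

The quantities $A$, $\log(Nd)$, $\log(16BN/\varepsilon)$ and $\log(1/\eta)$ are all $O(\Lambda)$. For any prescribed $C'$, Proposition 3.9 gives $\delta\le e^{-C'\Lambda^2}$ once the constant in the bound on $M$ is large enough. Likewise, (2) gives $\operatorname{reg}_T\le e^{-C'\Lambda^2}$ in part 2. The three claims follow from Theorems 3.5, 3.6 and 3.7. ∎

## B DOUBLE-WELL EXAMPLES

Throughout this appendix $N$ is large. We specify the models through bounded potentials $\ell$. Up to an additive constant, such a potential is the log-likelihood of a success in a Bernoulli trial with success probability $e^{\ell-B}$.

Let $k$ be the largest even integer with $4^k\le\sqrt N$. For $u\in[-1,2]$ define

$$
V(u)=u^2(1-u)^2,\qquad\psi(u)=(u/4)^k,\qquad\sigma=N^{-k/4}.
$$

Then $e^{-0.1\log^2N}\le\sigma\le e^{-0.08\log^2N}$. For $y\in[N,4N]$ and $|a|\le2N$, let $\nu_{y,a}$ be the distribution on $[-1,2]$ with density proportional to $e^{-yV+a\psi}$.

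**Lemma B.1.** *On $I_0$ we have $-24Nu^2\le-yV+a\psi\le-Nu^2/8$. Moreover:*

1. *$\nu_{y,a}(\psi>\sigma\mid I_0)\le\sigma$.*
2. *If $a\le-N^{5/6}$, then $\nu_{y,a}(I_1)\le\sigma$.*
3. *If $a\ge N^{5/6}$, then $\nu_{y,a}(I_0)\le\sigma$.*

*Proof.* On $I_0$ we have $u^2/4\le V\le4u^2$ and $|a\psi|\le Nu^2/8\le yV/2$. This gives the first statement, and shows that the unnormalized mass of $I_0$ is of order $N^{-1/2}$.

The event $\psi>\sigma$ implies $|u|>N^{-1/4}$. Its conditional probability is thus at most $C\sqrt Ne^{-\sqrt N/8}\le\sigma$.

On $I_1$ we have $\psi\ge8^{-k}\ge N^{-3/4}$. If $a\le-N^{5/6}$, the unnormalized mass of $I_1$ is at most $2e^{-N^{1/12}}$. If $a\ge N^{5/6}$, the interval $|u-1|\le N^{-1/2}$ alone has unnormalized mass at least $cN^{-1/2}e^{N^{1/12}}$. ∎

The coefficient of $\psi$ therefore decides which well holds the posterior, but it is nearly invisible from $I_0$.

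### Proof of Theorem 4.1

We add small, highly oscillatory terms to the likelihood. The coreset can fit them well only by giving $\psi$ a coefficient of the wrong sign.

**The model.** Set

$$
q=\Big\lfloor\frac{\log^2N}{100p}\Big\rfloor,\quad s=\lceil(4p+4)\log_2q\rceil,\quad J=(2q+1)^p,\quad\xi=e^{-2pq}.
$$

Integrals over the torus use the uniform probability measure. Let $h(x)=\cos^{2s}(x_1/2)$. This function takes values in $[0,1]$, is $s$-Lipschitz, and is at least $3/4$ when $|x_1|\le s^{-1/2}$. Hence $\bar h=\int h\ge1/(5\sqrt s)$.

Let $\Phi(x)\in\mathbb R^J$ list the real orthonormal Fourier basis of $\mathcal P_q$, so that $|\Phi|=\sqrt J$. Define

$$
\bar\Phi=\bar h^{-1}\int h\Phi,\qquad G=h\,(\Phi-\bar\Phi).
$$

Then $\int G=0$ and $|G|\le2\sqrt J\,h$. The parameter is $\theta=(u,z)$, with $u\in[-1,2]$ and $z$ in the unit ball of $\mathbb R^J$. The potential is

$$
\ell(x,\theta)=-V(u)+\big(h(x)-\bar h/2\big)\psi(u)+\xi\,z\cdot G(x).
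$$

On the complex neighbourhoods of radius $1$ we have $|V|\le81$, $|\psi|\le(3/4)^k$, $|h|\le q^C$ and $|G|\le q^Ce^{pq}$. Assumptions 3.1 and 3.8 therefore hold. Part 1 follows from Proposition 3.9.

For $w\in\mathcal W$ put

$$
H(w)=\frac1N\sum_mw_mh(X_m),\qquad a(w)=N\big(H(w)-\bar h/2\big),\qquad b(w)=\xi\sum_mw_mG(X_m).
$$

Let $a_*$ and $b_*$ be the corresponding full-data quantities. Let $\lambda_b$ have density proportional to $e^{b\cdot z}$ on the unit ball. Then

$$
\pi_w=\nu_{N,a(w)}\otimes\lambda_{b(w)},\qquad R_w=(a(w)-a_*)\psi(u)+(b(w)-b_*)\cdot z.
$$

By Chebyshev's inequality, with probability tending to one,

$$
a_*\ge N^{5/6},\qquad|b_*|\le N^{2/3}\xi.\tag{7}
$$

Define $\mathcal W_0=\{w\in\mathcal W:H(w)\le\bar h/4\}$. On this set $a(w)\le-N^{5/6}$. Lemma B.1 then gives

$$
\mathrm{TV}(\pi_w,\pi)\ge1-2\sigma\qquad\text{for all }w\in\mathcal W_0.\tag{8}
$$

**A gap in the coreset.** Let $j$ be the Jackson kernel, proportional to $(\sin(nt/2)/\sin(t/2))^4$ with $n=\lfloor(q+1)/2\rfloor$, and normalized to have integral $1$. It has degree at most $q-1$ and satisfies $0\le j(t)\le Cq(1+q|t|)^{-4}$ for $|t|\le\pi$. Define

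$$
\phi(x)=\Big(C_1-q^2\sum_{i=1}^p\sin^2(x_i/2)\Big)\prod_{i=1}^pj(x_i)\in\mathcal P_q.
$$

For a large enough constant $C_1$, the bound on $j$ gives

$$
\int\phi\ge1,\qquad\int|x_1||\phi|\le\frac{C\log q}q,\qquad\|\phi\|_\infty\le Cq^p.
$$

Also, $\phi\le0$ outside the cube $|x|_\infty<\pi\sqrt{C_1}/q$, whose volume is $v=(\sqrt{C_1}/q)^p$.

There are at least $cq/\sqrt s$ disjoint translates of this cube with centres in the slab $|x_1|\le s^{-1/2}$. The upper limit on $M$ ensures that $M\le(\log q)/(4v)$. Each translate is then free of coreset points with probability $(1-v)^M\ge q^{-1/2}$. These events are pairwise negatively correlated, since $(1-2v)^M\le(1-v)^{2M}$. By Chebyshev's inequality, some translate is empty with probability tending to one. Call its centre $x_0$.

Write $\phi(\cdot-x_0)=\alpha\cdot\Phi$, so that $|\alpha|=\|\phi\|_2\le Cq^p$. We have

$$
\bar h\,\alpha\cdot\bar\Phi=\int h(x)\phi(x-x_0)\,dx\ge\frac34-\frac{Cs\log q}q\ge\frac12.
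$$

At every coreset point $\alpha\cdot\Phi\le0$, and hence $\alpha\cdot G\le-h/2$. It follows that

$$
|b(w)|\ge cN\xi q^{-p}H(w)\qquad\text{for all }w\in\mathcal W.
$$

Combining this with (7), we find that

$$
|b(w)-b_*|\ge N\xi q^{-p-1}\qquad\text{whenever }H(w)\ge\bar h/4.\tag{9}
$$

With probability $1-2^{-M}$, some coreset point has $\cos x_1\le0$, and so $h\le2^{-s}\le q^{-4p-4}$ there. Let $w^\circ$ put all its weight on this point. Then $w^\circ\in\mathcal W_0$, and

$$
|b(w^\circ)-b_*|\le N\xi q^{-3p-3}.\tag{10}
$$

All the vectors $b(w)$ and $b_*$ have norm at most $1$. For $|b|\le1$, the density of $\lambda_b$ is at least $e^{-2}$ times the uniform density, so

$$
\frac{e^{-2}}{J+2}\,I\preceq\operatorname{Cov}(\lambda_b)\preceq I.\tag{11}
$$

Set $\chi=(N\xi)^2q^{-3p-3}$. Then $\chi\ge e^{-4pq}\ge e^{-0.04\log^2N}$, and thus $N^2\sigma=o(\chi/q)$.

**Part 2.** The objective is the sum of the KL divergences of the $u$ and $z$ marginals. The second of these is

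$$
\mathrm{KL}(\lambda_b\|\lambda_{b_*})=\int_0^1t\operatorname{Var}_{\lambda_{b_*+t(b-b_*)}}\big((b-b_*)\cdot z\big)\,dt.
$$

By (9)–(11), it is at least $\chi$ when $H(w)\ge\bar h/4$, and at most $\chi/q$ at $w^\circ$.

The first has derivative $(a-a_*)\operatorname{Var}_{\nu_{N,a}}\psi$ with respect to $a$. On $\mathcal W_0$ this variance is at most $3\sigma$, by Lemma B.1. So the first term varies by at most $6N^2\sigma=o(\chi)$ over $\mathcal W_0$.

The objective is therefore larger at every point with $H(w)=\bar h/4$ than at $w^\circ$. Its minimizer over the compact set $\mathcal W_0$ has $H(w)<\bar h/4$, so it is a local minimizer over $\mathcal W$. Now apply (8).

**Part 3.** Given the past, the states at time $t$ are i.i.d. from $\nu_{N,a(w_t)}(\cdot\mid I_0)\otimes\lambda_{b(w_t)}$. Lemma B.1 and (9)–(11) give

$$
\mathbb E\,\widehat{\operatorname{Var}}_tR_{w_t}\ge\chi\,\mathbb P(w_t\notin\mathcal W_0),\qquad
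\mathbb E\,\widehat{\operatorname{Var}}_tR_{w^\circ}\le8N^2\sigma+\frac\chi q\le\frac{2\chi}q.
$$

Apply (6) with $w'=w^\circ$, and use (2). For $T\ge\exp(\log^2N)$,

$$
\mathbb P(w_\tau\notin\mathcal W_0)\le\frac2q+\frac{CN^4T^{-1/3}}\chi=o(1).
$$

The claim follows from (8).

**The smooth model.** Fix a $C^\infty$ function $\psi_0$ with values in $[0,1]$ that vanishes on $I_0$ and equals $1$ on $[3/4,2]$. Repeat the construction with

$$
\psi=N^{-1/2}\psi_0,\qquad\sigma=e^{-N^{1/4}},\qquad q=\lfloor N^{c_1}\rfloor,
$$

where $c_1>0$ is small in terms of $p$.

Lemma B.1 still holds. Indeed, $\psi=0$ on $I_0$, and $yV\ge cN$ on $[1/2,3/4]$. On $[3/4,2]$ we have $|a|\psi\ge N^{1/3}$ whenever $|a|\ge N^{5/6}$.

For small $c_1$, the complex bound $|h|\le q^C$ is at most $\sqrt N$. Assumption 3.8 therefore holds, and all derivatives in $\theta$ are bounded uniformly in $N$. We also have
$$JN^{-1/3}\to0,\qquad N^{-1/3}=o(q^{-3p-3}),\qquad N^2\sigma=o(\chi/q).$$
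Thus (7)–(11) and the proofs of parts 1 and 2 carry over. The requirement $M\le(\log q)/(4v)$ now permits $M\le N^c$. ∎

### Proof of Theorem 4.2

We hide the coefficient of $\psi$ in the random scale of the gradient estimate.

**The model.** Let $\theta=(u,z)\in[-1,2]\times[1,2]$. Set $y(x)=(3+\sin x_1)/2$ and

$$
\ell(x,\theta)=z\big(-y(x)V(u)+\cos(x_1)\psi(u)\big).
$$

The two data densities are $1\pm N^{-1/7}\cos x_1$. Assumptions 3.1 and 3.8 hold.

The potential is affine in $(\cos x_1,\sin x_1)$. The full-data mean of this vector tends to $0$ in probability. The convex hull of its coreset values contains a fixed disc about $0$ with probability tending to one. This proves part 1.

With probability tending to one, $\pm\sum_n\cos X_{n1}\ge N^{5/6}$ under the respective densities. Apply Lemma B.1 conditionally on $z$. The two posteriors then satisfy

$$
\pi^+(u\in I_0)\le\sigma,\qquad\pi^-(u\in I_1)\le\sigma.\tag{12}
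$$

**Coupling the data.** The variable $\sin x_1$ has the arcsine law under both densities. Given its value, the two laws of the sign of $\cos x_1$ differ by at most $N^{-1/7}$ in total variation. We can therefore couple the datasets so that all the values $y_n=y(X_n)$ agree, and the coresets agree with probability at least $1-MN^{-1/7}\to1$.

Let $\zeta=\sigma^{1/10}$, and write $Y_{\mathcal S}=\sum_{n\in\mathcal S}y_n$. For two independent minibatches $\mathcal S$ and $\mathcal S'$,

$$
\sup_x\mathbb P\big(|Y_{\mathcal S}-x|\le\zeta\mid y\big)^2\le\mathbb P\big(|Y_{\mathcal S}-Y_{\mathcal S'}|\le2\zeta\mid y\big).
$$

If $\mathcal S\ne\mathcal S'$, condition on all the $y_n$ except one in their symmetric difference. This shows that the right side has expectation at most $\binom NS^{-1}+C\sqrt\zeta$. Since $\log N\le S\le N/2$, this is at most $e^{-c\log^2N}$. By Markov's inequality, with probability tending to one,

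$$
\sup_x\mathbb P\big(|Y_{\mathcal S}-x|\le\zeta\mid y\big)\le e^{-c\log^2N}.\tag{13}
$$

Fix coupled datasets with equal coresets for which (12) and (13) hold.

**One gradient estimate.** Fix $w\in\mathcal W$, and let $(u_1,z_1)$ and $(u_2,z_2)$ be the two states. Define

$$
\begin{aligned}
P&=z_1V(u_1)-z_2V(u_2),& Q&=z_1\psi(u_1)-z_2\psi(u_2),\\
b&=\sum_mw_my_m-\frac NSY_{\mathcal S},& a&=\sum_mw_m\cos X_{m1}-\frac NS\sum_{n\in\mathcal S}\cos X_{n1}.
\end{aligned}
$$

When $bP\ne0$, the gradient estimate is $g=(1+\beta)g^0$, where

$$
g^0_m=\tfrac12\big(y_mP-\cos(X_{m1})Q\big)\,bP,\qquad\beta=-\frac{aQ}{bP}.
$$

The law of $g^0$ is the same for the two datasets. We claim that, for either dataset and uniformly in $w$,

$$
\mathrm{TV}\big(\operatorname{Law}(g),\operatorname{Law}(g^0)\big)\le e^{-c\log^2N}.\tag{14}
$$

Let $l=\log2-|\log(z_2/z_1)|$. By Lemma B.1, the joint density of the two states is at most $CN$. We exclude four events.

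* The event $|Q|>2\sigma$ has probability at most $2\sigma$, by Lemma B.1.
* The event $l<\zeta$ has probability at most $CN\zeta$.
* The event $|P|<\zeta$ has probability at most $CN\zeta^{1/4}$. Indeed, either $|u_1|\le\zeta^{1/4}$, or $V(u_1)\ge\zeta^{1/2}/4$ and $z_1$ is confined to an interval of length $8\zeta^{1/2}$.
* The event $|b|<\zeta$ has probability at most $e^{-c\log^2N}$, by (13).

Since $|a|\le2N$, outside these events we have $l\ge\zeta$ and $|\beta|\le4N\sigma/\zeta^2\le1/2$.

Now condition on $\mathcal S$, $u_1$, $u_2$ and $z_2/z_1$. This determines $l$, $\beta$ and the vector $g^0/z_1^2$. Passing from $g^0$ to $g$ therefore amounts to shifting $\log z_1$ by $\frac12\log(1+\beta)$.

The conditional density of $\log z_1$ is supported on an interval of length $l$, and its logarithm is $CN$-Lipschitz there. Its variation as a function on $\mathbb R$ is thus at most $C(N+1/l)$. When $l$ and $\beta$ satisfy the bounds above, the shift changes its law in total variation by at most

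$$
C|\beta|(N+1/l)\le CN^2\sigma/\zeta^3\le e^{-c\log^2N}.
$$

Adding the probabilities of the excluded events proves (14).

**Conclusion.** Given $w_t$, the well kernel and the minibatch are independent of the past. Run the optimizer on both datasets with the same internal randomness, and couple the gradient estimates one step at a time using (14). Over $T$ estimates, the outputs agree except with probability at most $2Te^{-c\log^2N}$. This tends to zero when $T\le\exp(\frac c2\log^2N)$.

When the outputs agree, they define the same coreset posterior. By (12), it is at total variation distance at least $1/2-\sigma$ from one of $\pi^+$ and $\pi^-$. The two failure probabilities therefore sum to at least $1-o(1)$, and one of them is at least $0.4$. ∎
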